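\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\bar{\mu}}
\newcommand{\one}{{\bf 1}}
\newcommand{\wbox}{\hfill $\square$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large \bf BAYES OPTIMAL BANDIT ALGORITHMS FOR ALL ARM SIZES}

\bigskip
{\bf Abstract}
\end{center}

Lai (1987) found the smallest Bayes risk of the multi-armed bandit for a fixed number $K$ of arms and a large sample size $N$, and showed that a frequentist optimal algorithm attains it.
We find the smallest Bayes risk, with its exact constant, uniformly over $2 \leq K \leq \infty$.
The rewards are from an exponential family and the prior has a continuous positive density on a compact interval.
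For $K=N^{\zeta}$ with $\zeta<\frac12$, Lai's formula has to be multiplied by $1-4\zeta^2$.
For infinitely many arms the risk is asymptotically $\sqrt{2 \bar V N \log N \log \log N}$, where $\bar V$ is the reward variance at the upper end of the prior.
The optimum is attained by a confidence bound algorithm that divides $N$ by $K^2$.
Bayes and frequentist optimality turn out to be incompatible for large arm sizes.
The usual gap-dependent regret guarantee raises the best factor to exactly $1-2\zeta^2$, and Thompson sampling with the true prior does no better than that.
For Bernoulli rewards with a uniform prior the optimal risk per arm is a step function of $\zeta$, and Thompson sampling pays at least one extra failure per arm.

\section{Introduction}

Consider $K$ arms, $2 \leq K \leq \infty$, from which $N$ rewards are to be drawn one at a time.
The rewards $X_{k1},X_{k2},\ldots$ of arm $k$ are i.i.d.\ from a one-dimensional exponential family, with unknown mean $\mu_k$ and variance $V(\mu_k)$.
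Write $\bmu=(\mu_k)$, $\mu_*=\sup_k \mu_k$ and $\Delta_k=\mu_*-\mu_k$.
An algorithm that draws $N_k$ rewards from arm $k$ has regret
$$R_N(\bmu)=\sum_k \Delta_k E_{\bmu} N_k.$$
When the $\mu_k$ are i.i.d.\ with density $g$, its Bayes risk is $R_N=ER_N(\bmu)$.
Let $R_N^*$ be the infimum of $R_N$ over all algorithms, which may be randomized and may use $N$, $K$ and $g$.

For $K$ fixed the Bayesian and frequentist theories agree.
Lai (1987) showed that
\begin{equation} \label{Lai}
R_N^* \sim \tfrac12 A_K (\log N)^2, \mbox{ where } A_K=K E[V(M)g(M)]
\end{equation}
and $M$ is the largest of $K-1$ draws from $g$.
He also constructed an upper confidence bound (UCB) algorithm that attains both (\ref{Lai}) and the regret lower bound of Lai and Robbins (1985).
See Kaufmann (2018) and Atsidakou et al.\ (2023) for later work on logarithmic Bayes risks.

Chan and Hu (2019) showed, for normal rewards, that the Lai--Robbins bound shrinks by the factor $1-\zeta$ when $K=N^{\zeta+o(1)}$.
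Their UCB-Large algorithm obtains this saving by dividing the sample size by $K$ in the confidence coefficient.
Their simulations measure Bayes risk, and there UCB-Large does better still when its coefficient is halved.
This leads to two questions.
What is $R_N^*$ when $K$ is large, and can it still be attained by an algorithm with frequentist guarantees?

We answer both.
Let $g$ be continuous and positive on an interval $[\lmu,\umu]$ inside the mean space, and let $\bar g=g(\umu)$ and $\bar V=V(\umu)$.
We give one formula that is asymptotic to $R_N^*$ uniformly over $2 \leq K \leq \infty$.
It reduces to (\ref{Lai}) for $K$ fixed, and to
\begin{align}
R_N^* & \sim \tfrac12 (1-4\zeta^2) \bar V \bar g K (\log N)^2 && \mbox{if } K=N^{\zeta+o(1)}, \ 0<\zeta<\tfrac12, \label{mid} \\
R_N^* & \sim \sqrt{2 \bar V N \log N \log \log N} && \mbox{if } \sqrt N \leq K \leq \infty. \label{inf}
\end{align}
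The risk (\ref{mid}) is attained, with no knowledge of $g$, by dividing the sample size by $K^2$.
However no algorithm with the usual gap-dependent regret guarantee attains it, and neither does the algorithm of Thompson (1933) with the true prior.
The factor by which they miss is unbounded as $\zeta \rightarrow \frac12$.

The closest earlier bounds are those of Bayati et al.\ (2020), which place $R_N^*$ between constant multiples of $\min(K,\sqrt N)$ and $\min(K,\sqrt N)(\log N)^2$.
For $K=\infty$, Wang, Audibert and Munos (2008) also left a logarithmic gap.
Exact constants for $K=\infty$ were found by Berry et al.\ (1997), Bonald and Prouti\`ere (2013) and Chan and Hu (2018) in models where the best arms are almost noiseless.
An example is Bernoulli rewards with a uniform prior on $(0,1)$, for which $R_N^* \sim \sqrt{2N}$.
We treat this example for $K=N^{\zeta+o(1)}$ as well, and find that $R_N^*/K$ is asymptotically a step function of $\zeta$.
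That Thompson sampling explores too much when arms are plentiful has been noted by Russo and Van Roy (2022) and Bayati et al.
Our results show that a first-order loss is already present for arbitrarily small $\zeta>0$.

Several of our tools are borrowed.
The target for trying new arms is a reservation value in the sense of Weitzman (1979), and is used as in Chan and Hu (2018).
The factor $\log \log N$ in (\ref{inf}) comes from sharing one error probability among many scales, as in Farrell (1964).
The change of measure is in the style of Garivier, M\'enard and Stoltz (2019), and the boundary crossing bound uses the peeling argument of Garivier and Capp\'e (2011).

The paper is organized as follows.
Section 2 introduces UCB-Square, and Section 3 states its optimality for all arm sizes.
Section 4 gives the price of frequentist guarantees and of Thompson sampling.
Section 5 treats Bernoulli rewards with success probabilities near one.
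The proofs are in Sections 6--8.

\section{UCB-Square}

Let the rewards have densities $e^{\theta x-\psi(\theta)} f_0(x)$, from a non-degenerate family whose natural parameter space is open.
The means $\psi'(\theta)$ fill an open interval $\mathcal M$.
For $u \in \mathcal M$ let $\theta_u$ be the parameter with mean $u$, let $V(u)=\psi''(\theta_u)$, and let
$$I_u(x)=\sup_{\theta} \{ (\theta-\theta_u)x-\psi(\theta)+\psi(\theta_u) \}.$$
For $x \in \mathcal M$ this is the Kullback--Leibler number $\int_x^u \frac{t-x}{V(t)} dt$.
Hence
\begin{equation} \label{quad}
\tfrac{(u-x)^2}{2 \max V} \leq I_u(x) \leq \tfrac{(u-x)^2}{2 \min V},
\end{equation}
with the maximum and minimum taken between $x$ and $u$.
Except in Sections 5 and 8 we assume the following.

\smallskip
(A) The density $g$ is continuous and positive on a compact interval $[\lmu,\umu] \subset \mathcal M$, and is zero elsewhere.

\smallskip
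Let $\vee$ and $\wedge$ denote maximum and minimum, and define
\begin{equation} \label{KN}
K_N=\sqrt{\tfrac{N}{\log N \log \log N}}, \quad \kappa=K \wedge K_N, \quad
\Lambda=\tfrac12[(\log N)^2-4(\log \kappa)^2], \quad z=\sqrt{\tfrac{2 \bar V \Lambda}{N}}.
\end{equation}
Let $\phi(t)=\log t+3 \log(1+\log t)$ for $t \geq 1$, and $\phi(t)=0$ for $t<1$.
The confidence coefficient of an arm with $s \geq 1$ rewards is
\begin{equation} \label{bs}
b_s=\phi(N/m(s)), \mbox{ where } m(s)=s \vee \kappa^2.
\end{equation}
With $\bar X_{ks}$ the average of the first $s$ rewards of arm $k$, the confidence bound is
$U_{ks}=\sup \{ u \geq \bar X_{ks}: sI_u(\bar X_{ks}) \leq b_s \}$.
Thus for $v \in \mathcal M$,
\begin{equation} \label{equiv}
U_{ks}<v \mbox{ if and only if } \bar X_{ks}<v \mbox{ and } sI_v(\bar X_{ks})>b_s.
\end{equation}
An arm with no rewards is given the value $U_{k0}=u_0$.

\smallskip
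\underline{UCB-Square}.
At each of the $N$ steps, sample the arm with the largest $U_{kn_k}$, where $n_k$ is the current number of rewards from arm $k$.
Break ties in favor of the smallest $k$.

\smallskip
The {\it prior-free} version has $u_0=\infty$, so it begins by sampling every arm once.
The {\it target} version has $u_0=\umu-z$, so it tries a new arm only when the bounds of all earlier arms are below $\umu-z$.
It uses the prior only through $\umu$.

\smallskip
{\sc Example} 1.
For normal rewards with unit variance and $K \leq K_N$,
$$U_{ks}=\bar X_{ks}+\sqrt{\tfrac{2}{s} \phi \big( \tfrac{N}{s \vee K^2} \big)}.$$
Apart from the iterated logarithm in $\phi$, the rule of Lai (1987) corresponds to $m(s)=s$, and that of Audibert and Bubeck (2009) to $m(s)=Ks$.
UCB-Large corresponds to $m(s)=K$, with the current time in place of $N$.

Here is an informal reason for the square.
Up to logarithms, exploration costs $K$.
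If discarding the best arm costs $N$, we can afford to do so with probability $K/N$, and this is the reasoning of Chan and Hu.
Under (A) the second best arm is only about $1/K$ behind.
Discarding the best arm then costs $N/K$, and the affordable probability is $K^2/N$.

\section{Bayes risk lower bound and optimality of UCB-Square}

Let $h(x)=2(x-1+e^{-x})/x^2$, so that $h(x) \rightarrow 1$ as $x \rightarrow 0$ and $h(x) \sim 2/x$ as $x \rightarrow \infty$.
With $A_K$ as in (\ref{Lai}), define
\begin{equation} \label{BN}
B_N=A_K \Lambda \, h(K \bar g z) \mbox{ for } K<\infty, \qquad B_N=Nz \mbox{ for } K=\infty.
\end{equation}

\begin{thm} \label{thm1}
Under {\rm (A)},
$$\liminf_{N \rightarrow \infty} \Big[ \inf_{2 \leq K \leq \infty} \frac{R_N^*}{B_N} \Big] \geq 1.$$
\end{thm}

\begin{thm} \label{thm2}
Under {\rm (A)}, the target version of UCB-Square satisfies
$$\limsup_{N \rightarrow \infty} \Big[ \sup_{2 \leq K \leq \infty} \frac{R_N}{B_N} \Big] \leq 1.$$
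If $K=o(K_N)$, then $R_N \leq [1+o(1)]B_N$ for the prior-free version as well.
\end{thm}

Hence $R_N^* \sim B_N$ uniformly in $K$, and $K_N$ is the critical arm size.
For $K=o(K_N)$,
$$R_N^* \sim \tfrac12 A_K \log(NK^2) \log(N/K^2),$$
which contains (\ref{Lai}) and (\ref{mid}).
For $K/K_N \rightarrow \infty$ the risk is given by (\ref{inf}).
It no longer depends on $K$, and it depends on the prior only through $\bar V$.
The function $h$ describes the passage between the two regimes.

\section{Uniformly good algorithms and Thompson sampling}

In this section $K=N^{\zeta+o(1)}$ with $0<\zeta<\frac12$.
We measure the Bayes risk against the value that (\ref{Lai}) would suggest, through the ratio
$$\rho_N=\frac{R_N}{\frac12 \bar V \bar g K (\log N)^2}.$$
By (\ref{mid}) the smallest possible limit of $\rho_N$ is $1-4\zeta^2$.

Fix a compact interval $J \subset \mathcal M$ that contains $[\lmu,\umu]$ in its interior, and let $\Delta_{\min}$ be the smallest positive $\Delta_k$.
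We consider two ways for an algorithm to be uniformly good:
\begin{align}
R_N(\bmu) & \leq N^{\epsilon} \sum_{k: \Delta_k>0} \Delta_k^{-1}, \label{G1} \\
R_N(\bmu) & \leq N^{\epsilon} K \Delta_{\min}^{-1}. \label{G2}
\end{align}
Each is to hold for every $\epsilon>0$ and $N$ large, simultaneously for all $\bmu \in J^K$ with a unique best arm.
The sum in (\ref{G1}) is of the order of the Lai--Robbins constant.
So (\ref{G1}) follows from any regret bound of order $\sum_k \Delta_k^{-1} \log N$, such as that of Auer, Cesa-Bianchi and Fischer (2002).
The weaker (\ref{G2}) is the requirement of Chan and Hu (2019) for polynomially small gaps, imposed at all gap sizes.

By Thompson sampling we mean the algorithm that at each step draws a value from the posterior of every arm, computed from the true prior $g$, and samples the arm with the largest draw.

\begin{thm} \label{thm3}
Assume {\rm (A)}.

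{\rm (a)} If {\rm (\ref{G1})} holds, then $\liminf \rho_N \geq 1-2\zeta^2$.

{\rm (b)} If {\rm (\ref{G2})} holds, then $\liminf \rho_N \geq 1-3\zeta^2$.

{\rm (c)} For Thompson sampling, $\liminf \rho_N \geq 1-2\zeta^2$.
\end{thm}

The constants in (a) and (b) are sharp.
To attain them we take $u_0=\infty$ and replace $m$ in (\ref{bs}) by
$$m_1(s)=s \vee (K \sqrt s) \quad \mbox{or} \quad m_2(s)=(Ks) \wedge (s \vee K^2).$$
The first is a non-adaptive relative of the confidence level of Lattimore (2018).

\begin{thm} \label{thm4}
Assume {\rm (A)}.
The algorithm with $m_1$ satisfies {\rm (\ref{G1})} and has $\rho_N \rightarrow 1-2\zeta^2$.
The algorithm with $m_2$ satisfies {\rm (\ref{G2})} and has $\rho_N \rightarrow 1-3\zeta^2$.
\end{thm}

The guarantee (\ref{G1}), which is free when $K$ is fixed, therefore multiplies the optimal Bayes risk by exactly $(1-2\zeta^2)/(1-4\zeta^2)$.
For Thompson sampling we prove only the lower bound.

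\section{Bernoulli rewards with success probabilities near one}

Condition (A) excludes Bernoulli rewards with a uniform prior on $(0,1)$, because the variance vanishes at the upper end.
The answer in this case has a different form, but the same algorithm is optimal.
Let the rewards be Bernoulli, let $g$ be continuous and positive on $[0,1]$, and let
\begin{equation} \label{step}
K=N^{\zeta+o(1)}, \mbox{ with } \tfrac{1}{j+2}<\zeta<\tfrac{1}{j+1} \mbox{ for an integer } j \geq 1.
\end{equation}
By UCB-Large we mean the algorithm that samples each arm once, and then uses the coefficient $\log(n/K)$ for all arms when there are $n$ rewards in total.

\begin{thm} \label{thm5}
Under {\rm (\ref{step})}, $R_N^* \geq [j+o(1)]K$.
Thompson sampling and UCB-Large both have $R_N \geq [j+1+o(1)]K$.
\end{thm}

\begin{thm} \label{thm6}
Under {\rm (\ref{step})}, the prior-free version of UCB-Square has $R_N \leq [j+o(1)]K$.
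Hence $R_N^* \sim jK$.
\end{thm}

Thus it is optimal to drop a typical arm at its $j$th failure, whereas Thompson sampling and UCB-Large wait for at least one more.

\smallskip
{\sc Example} 2.
Table 3 of Chan and Hu (2019) includes a uniform prior with $N=20000$ and $K=100$.
Here $\log K/\log N \approx 0.465$, so $j=1$.
The reported risks are 207.4 for Thompson sampling and 202.5 for UCB-Large, both close to $(j+1)K=200$.
Halving the coefficient of UCB-Large reduces its risk to 133.0.

\smallskip
Our results do not cover the values of $\zeta$ at which $j$ jumps.
Nor do they cover priors with unbounded support, or with a density that vanishes at the upper end.

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Let $L=\log N$ and $\ell=\log(N/\kappa^2)$.
Then $\log L \leq \ell \leq L$ and
\begin{equation} \label{Lam}
\tfrac12 \ell L \leq \Lambda=\int_1^N \log \big( \tfrac{N}{s \vee \kappa^2} \big) \tfrac{ds}{s} \leq \ell L.
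\end{equation}
Let $M_k=\sup_{i \neq k} \mu_i$.
In all proofs $\epsilon>0$ is small and fixed, inequalities are for $N$ large, and $\epsilon \rightarrow 0$ after $N \rightarrow \infty$.
The constant in $O(\epsilon)$ does not depend on $\epsilon$.
Other constants, including the generic positive $C$ and $c$, may depend on $\epsilon$ but not on $N$, $k$ or the algorithm.

By passing to subsequences, it is enough to treat two cases.

\smallskip
{\it Case I}: $K/K_N \rightarrow 0$.
Here $\kappa=K$ and $e^{\ell}/(L \log L) \rightarrow \infty$, so
\begin{equation} \label{caseI}
\ell L K^2/N=L \ell e^{-\ell} \rightarrow 0, \quad Kz \rightarrow 0, \quad B_N \sim A_K \Lambda \asymp K \Lambda.
\end{equation}

{\it Case II}: $\liminf K/K_N>0$.
Here $\ell \sim \log L$, $\Lambda \sim L \log L$ and $\liminf Kz>0$.
For finite $K$ we have $A_K \sim K \bar V \bar g$ and
$$E(\mu_*-\umu+z)^+ \sim \int_0^z (1-e^{-K \bar g t}) dt=\tfrac12 K \bar g z^2 h(K \bar g z).$$
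Hence, whether or not $K$ is finite,
\begin{equation} \label{caseII}
B_N \sim N E(\mu_*-\umu+z)^+ \asymp Nz.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

Fix an arm $k$.
Let $\mathcal G$ be generated by the means and the entire reward sequences of the other arms, together with the randomization of the algorithm.
Then $N_k$ is a stopping time for the filtration $\mathcal G \vee \sigma(X_{k1},\ldots,X_{ks})$, $s \geq 0$.
Let $P_{\mu}$ denote probability given $\mu_k=\mu$.
Lemma \ref{lem1} needs only that $\mathcal G$ is independent of the rewards of arm $k$ and has the same law under every $P_{\mu}$.
It may therefore be applied conditionally on any part of $\mathcal G$.

\begin{lem} \label{lem1}
Let $\mu<u$ in $\mathcal M$, $I=I_u(\mu)$ and $\beta,\eta>0$. Then
\begin{equation} \label{cm}
(1+\epsilon) I E_{\mu} N_k \geq \beta [P_u(IN_k>\eta^2)-\eta]-e^{\beta} P_u(\eta^2<IN_k \leq \beta/\epsilon).
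\end{equation}
In particular if $\epsilon^2 \vee (\beta/\epsilon) \leq IN/2$, then $(1+\epsilon) I E_{\mu} N_k \geq (1-\epsilon) \beta-r$, where
\begin{equation} \label{rem}
r=\beta P_u(N_k \leq \tfrac N2)+e^{\beta} P_u(\epsilon^2<IN_k \leq \beta/\epsilon) \leq 2e^{\beta} P_u(N_k \leq \tfrac N2).
\end{equation}
\end{lem}

\begin{lem} \label{lem2}
In Case I, uniformly over algorithms and over $1/K \leq a \leq \infty$,
$$\sum_k E(\Delta_k N_k \one_{\{ \Delta_k \leq a \}}) \geq A_K \int_{1 \vee a^{-2}}^N \log \big( \tfrac{N}{s \vee K^2} \big) \tfrac{ds}{s}-o(K \Lambda+R_N).$$
\end{lem}

\begin{lem} \label{lem3}
In Case II let $v=\umu-N^{-\frac12+\epsilon}$ and $D_k=E[(v-\mu_k)^+ N_k]$.
There is $c_1>0$, not depending on $\epsilon$, such that for all algorithms and all $u \in [\umu-z,\umu]$,
$$D_k \geq (1-c_1 \epsilon) \bar V \bar g \Lambda \, E_u N_k/N.$$
\end{lem}

{\sc Proof of Theorem} \ref{thm1}.
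In Case I apply Lemma \ref{lem2} with $a=\infty$, together with (\ref{Lam}) and (\ref{caseI}).

In Case II let $u_1=\umu-(1-c_1 \epsilon)z$, which exceeds $v$.
By Lemma \ref{lem3} and $Nz^2=2 \bar V \Lambda$,
\begin{equation} \label{fair}
E[(\mu_k-u_1)^+ N_k] \leq \frac{N D_k \, E(\mu_k-u_1)^+}{(1-c_1 \epsilon) \bar V \bar g \Lambda}=[1-c_1 \epsilon+o(1)] D_k \leq D_k.
\end{equation}
Since $\sum_k N_k=N$, we have the identity
$$\sum_k \Delta_k N_k=N(\mu_*-u_1)^+ +\sum_k \big[ (\mu_* \wedge u_1-\mu_k)^+ -(\mu_k-u_1)^+ \big] N_k.$$
Moreover $\mu_* \wedge u_1 \geq v$ outside an event of probability at most $\exp(-cKN^{-\frac12+\epsilon})=o(1/N)$.
Taking expectations and applying (\ref{fair}) gives
$$R_N \geq NE(\mu_*-u_1)^+ -o(1) \geq NE(\mu_*-\umu+z)^+ -c_1 \epsilon Nz-o(1).$$
The theorem follows from (\ref{caseII}). \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem1}.
Let $H=\{ \eta^2<IN_k \leq \beta/\epsilon \}$.
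By Wald's identity, the Kullback--Leibler number between $P_{\mu}$ and $P_u$ on the $\sigma$-field stopped at $N_k$ is $IE_{\mu}N_k$.
The variational formula for this number gives
$$IE_{\mu}N_k \geq \beta P_{\mu}(H)-\log E_u e^{\beta \one_H} \geq \beta P_{\mu}(H)-e^{\beta} P_u(H).$$
By Markov's inequality, $\beta P_{\mu}(H) \geq \beta P_{\mu}(IN_k>\eta^2)-\epsilon IE_{\mu}N_k$.
The event $\{ IN_k>\eta^2 \}$ is determined by $\mathcal G$ and the first $\lfloor \eta^2/I \rfloor$ rewards of arm $k$.
By Pinsker's inequality its probabilities under $P_{\mu}$ and $P_u$ differ by at most $\eta$.
This proves (\ref{cm}).
For the second assertion take $\eta=\epsilon$. \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem2}.
Choose $0<\delta<\epsilon$ such that $V$ and $g$ vary by a factor of at most $1+\epsilon$ on subintervals of $[\lmu,\umu]$ of length $2 \delta$.
Condition on the means of the arms other than $k$, and write $M=M_k$.
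We work on the event $\lmu+\delta \leq M \leq \umu-\epsilon/K$, which has probability $1-O(\epsilon)$.
Let
$$p(x)=P_{M+x}(N_k \leq \tfrac N2), \qquad Q_k=\int_0^{\epsilon/K} Nx \, p(x) dx,$$
with $Q_k=0$ off this event.
If $\mu_k=M+x$ and $N_k \leq \frac N2$, then arm $k$ is the best arm and $\sum_i \Delta_i N_i \geq Nx/2$.
As only one arm can be best,
\begin{equation} \label{Q}
\sum_k EQ_k \leq 2R_N/\min g.
\end{equation}
By averaging, there is $x_0 \in (0,\epsilon/K]$ with $p(x_0) \leq 2K^2Q_k/(\epsilon^2 N)$.

For $\sqrt{\ell/N}<\Delta \leq a \wedge \delta$, apply the second part of Lemma \ref{lem1} with
$$\mu=M-\Delta, \quad \beta=\beta_{\Delta}=\log \frac{N(\Delta^2 \wedge K^{-2})}{\ell}, \quad
u=\begin{cases} M+\epsilon \Delta & \mbox{if } \Delta \leq 1/K, \\ M+x_0 & \mbox{if } \Delta>1/K. \end{cases}$$
Here $0<\beta_{\Delta} \leq \ell$ and $I=[1+O(\epsilon)] \Delta^2/[2V(M)]$.
The condition of the lemma holds because $\beta_{\Delta} \leq \log(N \Delta^2)$ and $N \Delta^2>\ell \rightarrow \infty$.
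Let $r_{\Delta}$ be the remainder (\ref{rem}).

For $\Delta \leq 1/K$ we have $r_{\Delta} \leq 2N \Delta^2 p(\epsilon \Delta)/\ell$.
These $\Delta$ contribute at most $2Q_k/(\epsilon^2 \ell)$ to $\int r_{\Delta} \, d\Delta/\Delta$.

For $\Delta>1/K$ the alternative $u$ does not depend on $\Delta$.
A given value of $N_k$ satisfies $\epsilon^2<IN_k \leq \beta_{\Delta}/\epsilon$ only if $N_k \leq \frac N2$, and then only for a set of $\Delta$ whose $d\Delta/\Delta$ measure is at most $C \log \ell$.
By Fubini's theorem these $\Delta$ contribute at most
$$p(x_0) \Big( \ell L+\frac{CN \log \ell}{K^2 \ell} \Big) \leq CQ_k \Big( \frac{\ell LK^2}{N}+\frac{\log \ell}{\ell} \Big).$$
Thus $\int r_{\Delta} \, d\Delta/\Delta=o(1)Q_k$ by (\ref{caseI}).
Integrating over the stated range of $\Delta$,
$$\int \Delta (E_{M-\Delta}N_k) g(M-\Delta) d\Delta \geq [1-O(\epsilon)] V(M) g(M) \int 2 \beta_{\Delta} \tfrac{d\Delta}{\Delta}-o(1)Q_k.$$
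The substitution $s=\Delta^{-2}$ shows that $\int 2 \beta_{\Delta} \, d\Delta/\Delta$ differs from the integral in the lemma by $O(L \log \ell)=o(\Lambda)$.
Now take expectations, sum over $k$, apply (\ref{Q}) and let $\epsilon \rightarrow 0$. \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem3}.
The event $\{ N_k \geq 1 \}$ is in $\mathcal G$, and conditioning on it divides both sides by the same probability.
So we may assume that $N_k \geq 1$, in which case $D_k \geq c$.
As $\Lambda=o(L^2)$, the lemma holds if $E_uN_k \leq N/L^2$.

Suppose that $E_uN_k>N/L^2$.
Let $F(t)=P_u(N_k>t)$ and $w=F(N/L^3)$.
Then
\begin{equation} \label{w}
w \geq E_uN_k/N-L^{-3} \geq (1-L^{-1}) E_uN_k/N \geq \tfrac12 L^{-2}.
\end{equation}
For $N^{-\frac12+2\epsilon} \leq y \leq N^{-\epsilon}$ apply (\ref{cm}) with $\mu=\umu-y$, $\eta=L^{-3}$ and $\beta=(1-\epsilon) \log L$.
Uniformly in $y$ we have $I \sim y^2/(2 \bar V)$, $v-\mu \sim y$ and $g(\mu) \sim \bar g$.
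The times $t_1=\eta^2/I$ and $t_2=\beta/(\epsilon I)$ satisfy
$$L^{-7}y^{-2} \leq t_1<t_2 \leq Ly^{-2} \leq N/L^3.$$
Let $\lambda_y=\log[F(L^{-7}y^{-2})/F(Ly^{-2})]$.
Then $F(t_1)-F(t_2) \leq F(t_1) \lambda_y$, and so
$$(1+\epsilon) IE_{\mu}N_k+\beta \eta \geq F(t_1)(\beta-e^{\beta} \lambda_y).$$
The left side is non-negative and $F(t_1) \geq w$, so the inequality remains true with $w$ in place of $F(t_1)$.

The function $-\log F$ is non-decreasing, and it increases by at most $\log(1/w)=O(\log L)$ on $[0,N/L^3]$.
Each time $t$ lies in $(L^{-7}y^{-2},Ly^{-2}]$ for a set of $y$ whose $dy/y$ measure is at most $4 \log L$.
Hence $e^{\beta} \int \lambda_y \, dy/y=O(L^{1-\epsilon}(\log L)^2)=o(L)$.
Since $\eta=o(w)$ and $\int dy/y=(\frac12-3\epsilon)L$,
$$D_k \geq \frac{2 \bar V \bar g+o(1)}{1+\epsilon} \int [w(\beta-e^{\beta} \lambda_y)-\beta \eta] \tfrac{dy}{y} \geq [1-O(\epsilon)] \bar V \bar g \, w L \log L.$$
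The lemma follows from (\ref{w}) and $\Lambda \sim L \log L$. \wbox

\subsection{Proof of Theorem \ref{thm2}}

With Theorem \ref{thm4} in mind, we allow in (\ref{bs}) any non-decreasing $m$ with $s \leq m(s) \leq s \vee \kappa^2$ for $s \geq 1$.
Let
$$\Lambda_m=\int_1^N \log \big( \tfrac{N}{m(s)} \big) \tfrac{ds}{s} \ (\geq \Lambda), \qquad T_k(v)=1+\# \{ s \geq 1: U_{ks} \geq v \},$$
$$W_k=\min_{1 \leq s<N} U_{ks}, \qquad \Gamma=u_0 \wedge \sup_k W_k.$$
At every step the largest bound is at least $\Gamma$. Hence
\begin{equation} \label{NT}
N_k \leq T_k(v) \mbox{ whenever } v \leq \Gamma.
\end{equation}
For $K<\infty$ let $\Delta^{\circ}$ be the largest $\Delta_k$ such that $\mu_*-\epsilon \Delta_k>\max_i W_i$, with $\Delta^{\circ}=0$ if there is none.
Lemmas \ref{lem4} and \ref{lem5} concern a single arm and do not use (A).

\begin{lem} \label{lem4}
Let $\mu<v$ in $\mathcal M$, $\sigma^2=\max_{[\mu,v]} V$ and $t \geq 1$.
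For any non-increasing coefficients $b_s \geq 0$ and any $0<\epsilon<1$,
$$E_{\mu}T_k(v) \leq 1+t+\frac{2 \sigma^2}{(v-\mu)^2} \Big[ \frac{b_t}{(1-\epsilon)^2}+\frac{1}{\epsilon^2} \Big].$$
\end{lem}

\begin{lem} \label{lem5}
Let $v<\mu$ in $\mathcal M$ and $I=I_{\mu}(v)$. Then
\begin{align}
P_{\mu}(W_k<v) & \leq \frac{C}{N} \sum_{t=1,2,4,\ldots} m(2t) e^{-tI/2}, \label{W1} \\
P_{\mu}(W_k<v) & \leq \frac{C}{N} \Big( \frac{\kappa^2 L}{\ell^2}+\frac1I \Big). \label{W2}
\end{align}
\end{lem}

\begin{lem} \label{lem6}
In Case I, $NE \Delta^{\circ} \leq 1+CKL(\ell^{-2}+\sigma^2)$, where $\sigma^2=\max_{[\lmu,\umu]} V$.
\end{lem}

{\sc Proof of Theorem} \ref{thm2}.
We first show that uniformly in $M \in [\lmu,\umu]$,
\begin{equation} \label{cost}
\int_{\Delta \geq N^{-1/2}} \Delta [E_{M-\Delta}T_k(M-\epsilon \Delta)] g(M-\Delta) d\Delta \leq [1+O(\epsilon)] V(M) g(M) \Lambda_m.
\end{equation}
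Apply Lemma \ref{lem4} with $t=1 \vee \Delta^{-2}$, noting that $b_t \leq (1+\epsilon) \log(N/m(t))+C$.
Let $\delta$ be as in the proof of Lemma \ref{lem2}.
For $\Delta \leq \delta$ the integrand is at most
$$[1+O(\epsilon)] \frac{2V(M)g(M)}{\Delta} \log \frac{N}{m(\Delta^{-2})}+\frac{C}{\Delta},$$
and for $\Delta>\delta$ it is $O(L)$.
Since $L=o(\Lambda_m)$, the substitution $s=\Delta^{-2}$ gives (\ref{cost}).

\smallskip
{\it Case I}, with $u_0=\infty$ or $u_0=\umu-z$.
By (\ref{NT}) and (\ref{cost}) with $M=M_k$, the arms with $\Delta_k \geq N^{-\frac12}$ and $\mu_*-\epsilon \Delta_k \leq \Gamma$ contribute at most $[1+O(\epsilon)] A_K \Lambda_m$ to $R_N$.
Every other inferior arm is of one of the following three kinds.

(i) $\Delta_k<N^{-\frac12}$. Since
\begin{equation} \label{gap}
P(\Delta_{\min} \leq x) \leq \sum_k P(M_k-x \leq \mu_k<M_k) \leq Kx \max g,
\end{equation}
these arms contribute at most $\sqrt N P(\Delta_{\min}<N^{-\frac12})=O(K)$.

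(ii) $\mu_*-\epsilon \Delta_k>u_0$.
Then $\Delta_k<z/\epsilon$ and two of the means exceed $\umu-2z/\epsilon$.
These arms contribute $O(Nz(Kz)^2)=O(K \Lambda \cdot Kz)$.

(iii) $\mu_*-\epsilon \Delta_k>\max_i W_i$.
By Lemma \ref{lem6} these arms contribute at most $NE \Delta^{\circ}=O(KL)$.

All three contributions are $o(K \Lambda)$. Therefore
\begin{equation} \label{general}
R_N \leq [1+o(1)] A_K \Lambda_m,
\end{equation}
and the right side is asymptotic to $B_N$ when $m(s)=s \vee \kappa^2$.

\smallskip
{\it Case II}, with $u_0=\umu-z$ and $m(s)=s \vee \kappa^2$.
By (\ref{W2}) and $Nz^2 \rightarrow \infty$, for each fixed $\eta>0$,
\begin{equation} \label{keep}
\sup_{\lmu \leq \mu \leq \umu} P_{\mu}(W_k<\mu-\eta z) \rightarrow 0.
\end{equation}
Let $y_k=\umu-\mu_k$ and $Y=(\umu-\Gamma) \wedge (\umu-\lmu)$, so that $Y \geq z$.
For $2z \leq x<\umu-\lmu$, (\ref{keep}) gives $P(W_k \geq \umu-x) \geq cx$.
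Hence $P(Y>x) \leq e^{-cKx}$, and so $EY^2=O(z^2)$.

Let $\nu$ be the first $k$ with $\mu_k>u_0$, and $\nu'$ the first $k$ with $W_k \geq u_0$, each set to $\infty$ if there is no such arm.
No arm after $\nu'$ is ever sampled.
Let $i=\nu$ if $\nu<\infty$, and let $i$ be the best arm otherwise.
If $y_k>Y/\epsilon$, then $y_k>z$ and $\Gamma>\umu-\epsilon y_k$.
If not, then $\Delta_k \leq Y/\epsilon$.
By (\ref{NT}),
\begin{equation} \label{three}
\sum_k \Delta_k N_k \leq \sum_{k \leq \nu' \wedge K} y_k T_k(\umu-\epsilon y_k) \one_{\{ y_k>z \}}+N \Delta_i+\epsilon^{-1} Y(N-N_i).
\end{equation}

By (\ref{keep}), $P(W_1 \geq u_0) \geq [1-o(1)]P(\mu_1>u_0)$.
A geometric variable with parameter $p$, truncated at $K$, has mean $[1-(1-p)^K]/p$, so $E(\nu' \wedge K) \leq [1+o(1)]E(\nu \wedge K)$.
By Wald's identity and (\ref{cost}) with $M=\umu$, the first term of (\ref{three}) has mean at most
$$[1+O(\epsilon)] \bar V \bar g \Lambda \, E(\nu \wedge K).$$
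Next, $\Delta_i=(\mu_*-u_0)^+ -\sum_{k \leq \nu \wedge K}(\mu_k-u_0)^+$ and $NE(\mu_1-u_0)^+ \sim \bar V \bar g \Lambda$.
So the second term has mean
$$NE(\mu_*-u_0)^+ -[1+o(1)] \bar V \bar g \Lambda \, E(\nu \wedge K).$$
Since $\Lambda E(\nu \wedge K)=O(\Lambda/z)=O(Nz)$, the two means add up to at most $NE(\mu_*-u_0)^+ +O(\epsilon)Nz$.
In view of (\ref{caseII}), it remains to show that the third term has mean $o(Nz)$.
By the Cauchy--Schwarz inequality and $EY^2=O(z^2)$, it suffices that $N_i/N \rightarrow 1$ in probability.

Let $v_0=\mu_i \wedge u_0$ and $\mathcal K=\{ k \leq \nu \wedge K: k \neq i \}$.
Then $|\mathcal K|=O_P(1/z)$ and $v_0 \rightarrow \umu$ in probability.
Given $(i,\mu_i)$, the means of the arms in $\mathcal K$ are i.i.d.\ from $g$ conditioned to be below $v_0$.
Each is within $2 \eta z$ of $v_0$ with probability $O(\eta z)$.
Off that event, $(v_0-\mu_k)^{-2}$ has mean $O(1/(\eta z))$.
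Consequently, with probability as close to 1 as we please for $\eta$ small,
$$\min_{k \in \mathcal K}(v_0-\mu_k) \geq 2 \eta z, \qquad \sum_{k \in \mathcal K}(v_0-\mu_k)^{-2} \leq (\eta z)^{-2}, \qquad \mu_i \notin (u_0,u_0+\eta z].$$
Fix means with these properties.
As $i$ depends only on the means, (\ref{keep}) shows that $W_i \geq \mu_i-\eta z$ with probability tending to 1.
In that event $\Gamma \geq v_0-\eta z$, and only arms in $\mathcal K \cup \{ i \}$ are sampled.
Thus $N-N_i \leq \sum_{k \in \mathcal K} T_k(v_0-\eta z)$.
By Lemma \ref{lem4} with $t=1$, this sum has mean $O(\ell/z^2)=O(N/L)$ for fixed $\eta$.
Hence $N_i/N \rightarrow 1$ in probability. \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem4}.
Let $d=v-\mu$, and let $s$ exceed both $t$ and $2 \sigma^2 b_t/[(1-\epsilon)d]^2$.
If $\bar X_{ks} \leq \mu+\epsilon d$, then $sI_v(\bar X_{ks})>b_t \geq b_s$ by (\ref{quad}), and so $U_{ks}<v$.
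By Chernoff's bound, $P_{\mu}(U_{ks} \geq v) \leq \exp[-s \epsilon^2 d^2/(2 \sigma^2)]$.
These bounds sum to at most $2 \sigma^2/(\epsilon d)^2$. \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem5}.
The maximal form of Chernoff's bound states that for $t'>0$ and $a \geq 0$,
$$P_{\mu}(\bar X_{ks} \leq \mu \mbox{ and } I_{\mu}(\bar X_{ks}) \geq a \mbox{ for some } s \geq t') \leq e^{-t'a}.$$
For $y \geq 1$ cover $[t,2t]$ by $\lceil y \rceil$ intervals of the form $[t',(1+y^{-1})t']$, and on each take $a=(y-1)/t'$.
This gives
\begin{equation} \label{peel}
P_{\mu}(\bar X_{ks} \leq \mu \mbox{ and } sI_{\mu}(\bar X_{ks}) \geq y \mbox{ for some } s \in [t,2t]) \leq (1+y)e^{1-y},
\end{equation}
which is also trivially true for $0 \leq y<1$.

The difference $I_{\mu}(x)-I_v(x)$ is linear and decreasing in $x$, so $I_{\mu}(x) \geq I_v(x)+I$ for $x \leq v$.
By (\ref{equiv}), if $U_{ks}<v$ for some $s \in [t,2t]$, then the event in (\ref{peel}) occurs with $y=b_{2t}+tI$.
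Hence
$$P_{\mu}(W_k<v) \leq C \sum_{t=1,2,4,\ldots} (1+b_{2t}) e^{-b_{2t}} e^{-tI/2}.$$
Now $[1+\phi(x)]e^{-\phi(x)} \leq 4x^{-1}(1+\log^+ x)^{-2}$ for all $x>0$, and (\ref{W1}) follows.
For (\ref{W2}), note that there are $O(L)$ terms with $2t \leq \kappa^2$, each at most $4 \kappa^2/(N \ell^2)$.
The other terms are at most $8te^{-tI/2}/N$, and these sum to $O(1/(NI))$. \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem6}.
Let $x$ run over the $O(L)$ numbers $1/N,2/N,4/N,\ldots$ that are below $\umu-\lmu$. Then
\begin{equation} \label{dyadic}
NE \Delta^{\circ} \leq 1+\sum_x 2Nx \, P(x<\Delta^{\circ} \leq 2x).
\end{equation}
If $x<\Delta^{\circ} \leq 2x$, then some gap lies in $(x,2x]$, and $W_i<\mu_*-\epsilon x$ for all $i$.
Let $n_x$ be the number of inferior arms with $\Delta_i \leq \epsilon x/2$.
Apply (\ref{W2}) to these arms and to the best arm.
Given the means, the event has probability at most $p_x^{1+n_x}$, where
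$$p_x=1 \wedge \frac{C}{N} \Big( \frac{K^2L}{\ell^2}+\frac{\sigma^2}{x^2} \Big).$$
Here $\sigma^2$ need only bound $V$ on $[\mu_*-\epsilon x,\mu_*]$.

For $x \leq 1/K$, (\ref{gap}) bounds the summand in (\ref{dyadic}) by $CNKx^2p_x$.
These terms sum to at most $CKL(\ell^{-2}+\sigma^2)$.

For $x>1/K$ we have $p_x \leq p_{1/K} \leq \frac12$ by (\ref{caseI}).
Given $\mu_*$, the other $K-1$ means are i.i.d.\ with density at least $\min g$ on $[\lmu,\mu_*]$, so $E2^{-n_x} \leq e^{-cKx}$.
The summand is therefore at most $2Nx \, p_{1/K} e^{-cKx}$.
These terms sum to at most $CNp_{1/K}/K \leq CKL(\ell^{-2}+\sigma^2)$. \wbox

\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}

Here we are in Case I, with $A_K \sim K \bar V \bar g$.
Direct integration gives
\begin{equation} \label{L12}
\Lambda_{m_1}=\tfrac12[L^2-2(\log K)^2], \qquad \Lambda_{m_2}=\tfrac12[L^2-3(\log K)^2].
\end{equation}

\subsection{Proof of Theorem \ref{thm3}}

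The next lemma uses only that $g$ is bounded, so it also applies in the setting of Section 5.

\begin{lem} \label{lem7}
Let $\mathcal H$ be generated by $\mu_k$ and the entire reward sequence of arm $k$.
Let $\pi_s$ be the posterior probability that $\mu_k>\umu-\epsilon/K$, given the first $s$ rewards of this arm.
Under Thompson sampling, for any $\mathcal H$-measurable $s_0$,
$$P(N_k<s_0|\mathcal H) \leq 2 \epsilon \max g+\frac2N \sum_{0 \leq s<s_0} \pi_s^{-1}.$$
\end{lem}

{\sc Proof of Theorem} \ref{thm3}.
In parts (a) and (c) let $m=m_1$ and $a=1/K$.
In part (b) let $m=m_2$ and $a=K^{-\frac12}$.
In each part $m(s)=s \vee K^2$ for $s \geq a^{-2}$, and so by Lemma \ref{lem2},
\begin{equation} \label{near}
\sum_k E(\Delta_k N_k \one_{\{ \Delta_k \leq a \}}) \geq K \bar V \bar g \int_{a^{-2}}^N \log \big( \tfrac{N}{m(s)} \big) \tfrac{ds}{s}-o(KL^2+R_N).
\end{equation}
For $N^{\epsilon}a \leq y \leq N^{-\epsilon}$ let $\mu=\umu-y$ and $\beta=\log[N/m(y^{-2})]-3 \epsilon L$, which is positive for $\epsilon$ small.
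In this range $m_1(y^{-2})=K/y$ and $m_2(y^{-2})=K/y^2$.
We show below that uniformly in $k$ and $y$,
\begin{equation} \label{far}
E_{\mu}N_k \geq [1-O(\epsilon)] \, 2 \bar V \beta/y^2,
\end{equation}
with the other means drawn from the prior.
Under $P_{\mu}$ we have $\Delta_k \geq (1-\epsilon)y>a$, except with probability at most $\exp(-cN^{\epsilon})$.
Multiplying (\ref{far}) by $(1-\epsilon)y \, g(\umu-y)$ and integrating therefore gives
$$\sum_k E(\Delta_k N_k \one_{\{ \Delta_k>a \}}) \geq K \bar V \bar g \int_1^{a^{-2}} \log \big( \tfrac{N}{m(s)} \big) \tfrac{ds}{s}-O(\epsilon)KL^2.$$
Adding this to (\ref{near}) and using (\ref{L12}) proves the theorem.

\smallskip
{\it Proof of {\rm (\ref{far})} in parts {\rm (a)} and {\rm (b)}.}
Let $u=\umu+\epsilon y$, which is in $J$.
If $\mu_k=u$, then every other arm has gap at least $\epsilon y$.
So the regret, averaged over the other means, is at least $\frac12 \epsilon yNP_u(N_k \leq \frac N2)$.
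Under (\ref{G1}) this average is at most $N^{\epsilon}K \int (u-x)^{-1} g(x)dx \leq CN^{\epsilon}KL$.
Under (\ref{G2}) it is at most $CN^{\epsilon}K/y$.
In both cases $e^{\beta}P_u(N_k \leq \frac N2) \leq CLN^{-2\epsilon} \rightarrow 0$.
Moreover $I=I_u(\mu) \sim (1+\epsilon)^2y^2/(2 \bar V)$, and $IN \geq cN/K^2$ is of larger order than $L$.
The second part of Lemma \ref{lem1} now gives (\ref{far}).

\smallskip
{\it Proof of {\rm (\ref{far})} in part {\rm (c)}.}
Let $s_0=\beta/I_{\umu}(\mu)$, so that $s_0 \sim 2 \bar V \beta/y^2$ and $s_0 \leq N$.
Let $S_s=\sum_{t=1}^s (X_{kt}-\mu)$.
Doob's inequality with fourth moments, applied on dyadic blocks, shows that with $P_{\mu}$-probability $1-O(L^{-1/3})$,
\begin{equation} \label{path}
|S_s| \leq L^{1/3} \sqrt s \mbox{ for all } s \leq N.
\end{equation}
After $s$ rewards, the log-likelihood ratio of mean $u$ against mean $\mu$ is $(\theta_u-\theta_{\mu})S_s-sI_u(\mu)$.
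Under (\ref{path}) it is at most $CL^{2/3}-cs(u-\mu)^2$ for all $u \in [\lmu,\umu]$.
It is at least $-\beta-CL^{5/6}$ for $u \in [\umu-\epsilon/K,\umu]$ and $s \leq s_0$.
By Bayes' formula, $\pi_s \geq N^{-\epsilon}K^{-1}e^{-\beta} \sqrt{s+1}$ for $s \leq s_0$.
Hence
$$\sum_{s<s_0} \pi_s^{-1} \leq 2N^{\epsilon}Ke^{\beta} \sqrt{s_0+1} \leq CN^{1-2\epsilon} \sqrt L=o(N).$$
By Lemma \ref{lem7}, $P_{\mu}(N_k<s_0)=O(\epsilon)$, and (\ref{far}) follows. \wbox

\smallskip
{\sc Proof of Lemma} \ref{lem7}.
Let $Z_n$ be the posterior probability that $M_k>\umu-\epsilon/K$ after $n$ steps.
The arms are independent given the history, so $Z_n$ is also the probability of this event given both the history and $\mathcal H$.
It is therefore a martingale conditionally on $\mathcal H$, with $Z_0 \leq \epsilon \max g$.
It ever exceeds $\frac12$ with probability at most $2 \epsilon \max g$.

At a step with $Z_n \leq \frac12$ and $n_k=s$, arm $k$ is sampled with probability at least $\pi_s/2$.
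The expected number of such steps is thus at most $2/\pi_s$.
If $N_k<s_0$ and $Z_n$ never exceeds $\frac12$, then each of the $N$ steps is of this type for some $s<s_0$.
Markov's inequality completes the proof. \wbox

\subsection{Proof of Theorem \ref{thm4}}

Both $m_1$ and $m_2$ are non-decreasing and lie between $s$ and $s \vee K^2$.
By (\ref{general}), (\ref{L12}) and Theorem \ref{thm3}, we need only verify (\ref{G1}) and (\ref{G2}).

Fix $\bmu \in J^K$ with a unique best arm, and define $\Delta^{\circ}$ with $\epsilon=\frac12$.
By (\ref{NT}) and Lemma \ref{lem4},
$$R_N(\bmu) \leq CL \sum_{k: \Delta_k>0} \Delta_k^{-1}+NE_{\bmu} \Delta^{\circ}.$$
Decompose the last term as in (\ref{dyadic}), with $x$ now running up to the length of $J$.
If $x<\Delta^{\circ} \leq 2x$, then $x \geq \Delta_{\min}/2$ and the best arm $i$ has $W_i<\mu_*-x/2$.
By (\ref{W1}), the latter has probability at most $C(x^{-2}+Kx^{-1})/N$ for $m_1$, and at most $CKx^{-2}/N$ for $m_2$.
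Hence $NE_{\bmu} \Delta^{\circ}$ is at most $C(\Delta_{\min}^{-1}+KL)$ for $m_1$, and at most $CK \Delta_{\min}^{-1}$ for $m_2$.
Since $K \leq C \sum_{k: \Delta_k>0} \Delta_k^{-1}$, both guarantees hold with $CL$ in place of $N^{\epsilon}$. \wbox

\section{Proofs of Theorems \ref{thm5} and \ref{thm6}}

Let $q_k=1-\mu_k$, and let $\tau_{kf}$ be the position of the $f$th zero in the reward sequence of arm $k$.
Then $E(q_k \tau_{kf})=f$.
By (\ref{step}) we have $K^{j+1}=o(N)$, $\kappa=K$ and $\ell \asymp L$.

\subsection{Proof of Theorem \ref{thm5}}

Fix an integer $t$, on which constants may now depend.
Since $\Delta_k=q_k-(1-\mu_*)$ and $E(1-\mu_*) \rightarrow 0$,
$$R_N \geq KE[q_1(\tau_{1f} \wedge t)]-t \sum_k P(N_k<\tau_{kf} \wedge t)-o(K).$$
The expectation on the right tends to $f$ as $t \rightarrow \infty$.
Hence $R_N \geq [f+o(1)]K$ provided that for all fixed $t$ and $\epsilon$,
\begin{equation} \label{enough}
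\sum_k P(N_k<\tau_{kf} \wedge t) \leq 2 \epsilon K \max g+o(K+R_N).
\end{equation}

{\it Any algorithm, with $f=j$.}
Let $H_k=\{ N_k<\tau_{kj} \wedge t \}$.
Condition on the other means, and suppose that $M_k \leq 1-\epsilon/K$.
On $H_k$ arm $k$ yields fewer than $t$ rewards, of which at most $j-1$ are zeros.
So for $\frac{\epsilon}{4K} \leq q \leq \frac{\epsilon}{2K}$ and every $0<\mu<1$,
$$P_{1-q}(H_k) \geq q^{j-1}(1-q)^t P_{\mu}(H_k) \geq cK^{1-j}P_{\mu}(H_k).$$
If $\mu_k=1-q$ and $H_k$ occurs, then arm $k$ is the best arm and $\sum_i \Delta_i N_i \geq cN/K$.
This range of $q$ has prior probability at least $c/K$.
Hence
$$R_N \geq cNK^{-j-1} \sum_k P(H_k, \ M_k \leq 1-\epsilon/K).$$
As $K^{j+1}=o(N)$ and $P(M_k>1-\epsilon/K) \leq \epsilon \max g$, (\ref{enough}) holds.

\smallskip
{\it Thompson sampling, with $f=j+1$.}
Apply Lemma \ref{lem7} with $\umu=1$ and $s_0=\tau_{k,j+1} \wedge t$.
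For $s<s_0$,
$$\pi_s \geq (\min g) \int_0^{\epsilon/K} q^j(1-q)^t dq \geq cK^{-j-1}.$$
So $\sum_{s<s_0} \pi_s^{-1}=o(N)$, and (\ref{enough}) holds.

\smallskip
{\it UCB-Large, with $f=j+1$.}
Choose $\eta>0$ with $(1+\eta)j<\zeta^{-1}-1$, and let $v=1-K^{-1-\eta}$.
For $1 \leq s<\tau_{k,j+1} \wedge t$,
$$sI_v(\bar X_{ks}) \leq -\log[(1-v)^jv^t]=(1+\eta)j \log K+o(1)<\log \tfrac{N}{2K}.$$
So if $N_k<\tau_{k,j+1} \wedge t$ for some $k$, then the largest bound is at least $v$ throughout the last $\lfloor N/2 \rfloor$ steps.
This forces $\sum_i T_i(v) \geq \lfloor N/2 \rfloor$, where $T_i$ is computed with the constant coefficient $b_s=L$.

With probability tending to 1, $q_i \geq 2(1-v)$ for all $i$.
For such $q_i$, Lemma \ref{lem4} with $\sigma^2 \leq q_i$ gives $E_{\mu_i}T_i(v) \leq CL/q_i$.
Integrating over $q_i \geq 2(1-v)$ shows that $\sum_i T_i(v)=O_P(KL^2)=o_P(N)$.
Thus $P(N_k<\tau_{k,j+1} \wedge t \mbox{ for some } k) \rightarrow 0$, and (\ref{enough}) holds. \wbox

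\subsection{Proof of Theorem \ref{thm6}}

Let $v=1-L^2/K$.
By (\ref{W2}), an arm with $q_k \leq L^2/(2K)$ has $W_k \geq v$ with probability tending to 1.
Hence $P(\Gamma<v) \leq e^{-cL^2}$.
Choose $\eta>0$ with $(1-2\eta)j>\zeta^{-1}-2$, which is possible by (\ref{step}).

Consider first an arm with $q_k \geq K^{-\eta}$.
Except with probability $O(\exp(-cK^{\eta}))$, the time $s=\tau_{kj}$ is at most $K^{2\eta}$.
In that event $\bar X_{ks}=1-j/s<v$ and
$$sI_v(\bar X_{ks}) \geq j \log \tfrac{j}{s(1-v)}-j \geq [(1-2\eta)j+o(1)] \log K>b_1 \geq b_s,$$
because $b_1 \sim (\zeta^{-1}-2) \log K$.
So $U_{ks}<v$, and $N_k \leq \tau_{kj}$ if $\Gamma \geq v$.
Since $E(q_k \tau_{kj})=j$, these arms contribute at most $jK+o(1)$ to $R_N$.

For the remaining arms define $\Delta^{\circ}$ with $\epsilon=\frac12$.
By (\ref{NT}) they contribute at most
\begin{equation} \label{rest}
\sum_k E \big[ \Delta_k T_k(\mu_*-\tfrac12 \Delta_k) \one_{\{ q_k<K^{-\eta}, \ \Delta_k \geq 1/N \}} \big]+1+NE \Delta^{\circ}.
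\end{equation}
By Lemma \ref{lem4} with $\sigma^2 \leq q_k=\Delta_k+1-M_k$, the mean of $\Delta_k T_k(\mu_*-\frac12 \Delta_k)$ given $\bmu$ is at most $CL[1+(1-M_k)/\Delta_k]$.
As $E(1-M_k)=O(1/K)$, the sum in (\ref{rest}) is $O(K^{1-\eta}L+L^2)=o(K)$.

Finally we bound $NE \Delta^{\circ}$ as in the proof of Lemma \ref{lem6}.
That proof used (A) only through the bounds on $g$, and through a bound $\sigma^2$ on $V$ over $[\mu_*-\epsilon x,\mu_*]$.
The event $\mu_*<v$ has probability at most $e^{-cL^2}$.
The terms with $x>L^2/K$, for which we take $\sigma^2=1$, carry a factor $e^{-cL^2}$.
Both contribute $o(1)$.
In what remains we may take $\sigma^2=2L^2/K$, and so
$$NE \Delta^{\circ}=O(KL \ell^{-2}+L^3)=O(K/L+L^3)=o(K).$$
Thus (\ref{rest}) is $o(K)$, and the theorem follows. \wbox

\end{document}
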